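# Approximate Bottlenecks of Bounded Size for Unicast Sessions of Bounded Total Rate — A Sparse-Price Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we prove an approximate max-flow min-cut theorem for multiple unicast sessions in which the size of the bottleneck does not depend on the size of the network. Suppose that all link capacities are at least 1 and that every session may use every link. Consider at most $k$ sessions whose rates sum to at most $k$ and lie on the boundary of the capacity region. We show that there is a set of links, of size bounded in terms of $k$ and $\epsilon$ alone, such that giving infinite capacity to all other links lets the rates be scaled up by at most a factor $1+\epsilon$. The bound is $2^{\mathrm{poly}(k/\epsilon)}$ for arbitrary directed networks and $\mathrm{poly}(k/\epsilon)$ for acyclic or undirected networks. At least $\Omega(k/\epsilon)$ links can be necessary. When the min-cut values of the sessions sum to at most $k$, it follows that a bounded number of cuts determines the optimal utility to within a factor $1+\epsilon$. We also obtain $(1+\epsilon)$-flow sparsifiers whose size is explicitly bounded in terms of $\epsilon$ and the total capacity at the terminals. The proofs concentrate optimal link prices on few links, using the fact that most of the price lies along a short curve.

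## 1 Introduction

In this paper, we ask how many links are responsible for the capacity of a network that is shared by several sessions. We start with a single session on a network of unit-capacity links. If its maximum rate is $k$, then the max-flow min-cut theorem [3] exhibits $k$ links that explain this rate completely. Upgrading all other links to infinite capacity gains nothing, no matter how large the network is.

Primal resource allocation for network-coded traffic is built on this fact. Wu, Chiang and Kung [2] maximize the total utility of several sessions by repeatedly moving capacity to the current min-cut of each session. Wang and Lin [1] find each such cut with one round trip of coded feedback. Every cut involves few links. However, the cuts move as the sessions compete, and together they may sweep through the whole network. It is thus unclear whether the optimum for several sessions is governed by a few cuts, or whether it is spread over a number of links that grows with the network.

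Earlier work offers two kinds of bottlenecks for multiple sessions. The first kind is a single cut, which is small but inaccurate. With $K$ sessions it can miss the optimum by a factor $\Theta(\log K)$ in undirected networks [4–6], and it can miss by a polynomial factor in directed networks [7]. (See [8] for recent work on when cut conditions are exact.) The second kind is a vector of link prices, which is exact [9, 10] but may be positive on arbitrarily many links. Sampling the prices as in [11] does not remove this dependence, because the sample size grows with the logarithm of the number of paths.

The closest results concern vertex sparsifiers. Let $C$ be the total capacity of the links at the terminals. All terminal *cuts* can be preserved exactly by a graph of size $\mathrm{poly}(C)$ [12]. For multi-session *flows* in undirected graphs, Chuzhoy [13] obtains size $C^{O(\log\log C)}$ with a constant-factor loss. Andoni, Gupta and Krauthgamer [14] asked for a loss of $1+\epsilon$ with a size that depends only on $\epsilon$ and the number of terminals. Chen and Tan [15] showed that contraction cannot achieve this, even for six terminals. To our knowledge, it was not known whether a bounded number of links suffices for a loss of $1+\epsilon$ when the total rate is bounded. For directed networks, we know of no earlier result with any constant loss.

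Our contributions are as follows. They concern unicast sessions that may use all links, with rates measured in units of the smallest link capacity.

- For at most $k$ sessions with total rate at most $k$ in *any* directed network, $2^{\mathrm{poly}(k/\epsilon)}$ links form a bottleneck that is accurate to a factor $1+\epsilon$.
- In acyclic or undirected networks, $\mathrm{poly}(k/\epsilon)$ links suffice.
- When the min-cut values of the sessions sum to at most $k$, boundedly many cuts approximately determine the optimal utility. Boundedly many links approximately determine the entire capacity region, which gives $(1+\epsilon)$-flow sparsifiers.
- No such bound exists for $\epsilon=0$. None exists either if each session is confined to its own subgraph, which the model of [1] permits.

## 2 System Model & The Main Results

### 2.1 System Model

The network is a finite graph $G=(V,L)$, possibly with parallel links. Link $l$ has capacity $R^l\ge1$. Links are directed unless we say otherwise. In an undirected network, the two directions of a link share its capacity.

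There are $K$ sessions. Session $i$ has a source $s_i$ and a destination $d_i\neq s_i$ that is reachable from $s_i$, and it may use every link. If it is allocated capacities $\vec r_i=[r_i^l]$, then routing and intra-session coding both achieve the min-cut max-flow value $\mathbf{MCMF}_i(\vec r_i)$. We do not consider coding across sessions. The problem studied in [1, 2] is

$$\max_{\vec r\ge0}\ \sum_{i}U_i(\mathbf{MCMF}_i(\vec r_i))\quad\text{subject to}\quad\sum_i r_i^l\le R^l\ \text{ for all }l. \tag{1}$$

For a rate vector $x\ge0$ and a set $F\subseteq L$, let $\kappa_F(x)$ be the least $\kappa\ge 0$ such that $x$ can be routed fractionally with load at most $\kappa R^l$ on each $l\in F$. Links outside $F$ are unconstrained. Let $\Lambda_F=\{x:\kappa_F(x)\le1\}$. We drop the subscript when $F=L$, so that $\Lambda$ is the capacity region.

For prices $p=[p^l]\ge0$, let $\rho_p(u,v)$ be the price of a cheapest path from $u$ to $v$, and let $\rho_i(p)=\rho_p(s_i,d_i)$. The *cost* of $p$ is $\sum_lR^lp^l$. Linear programming duality [9, 10] gives

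$$\kappa_F(x)=\max\Big\{\sum_ix_i\rho_i(p):\ p\text{ is supported on }F\text{ and has cost at most }1\Big\}. \tag{2}$$

We call $p$ an *equilibrium of volume $k$* if it has cost 1 and there is a feasible flow of total rate at most $k$ that uses only cheapest paths and saturates every link with $p^l>0$. In this case $\sum_lp^l\le1$.

### 2.2 The Main Results

Throughout, $K\le k$ and $0<\epsilon<1$.

**Proposition 1 (Sparse Prices)** *Let $p$ be an equilibrium of volume $k$. There are prices $q$ of cost at most 1 such that $\rho_i(q)\ge\rho_i(p)-\epsilon$ for all $i$, and the number of links with $q^l>0$ is at most*

*(a) $2^{(2k/\epsilon)^{O(1)}}$ if $G$ is an arbitrary directed network;*

*(b) $O(k^6\epsilon^{-3}\ln^6(4/\epsilon))$ if $G$ is acyclic or undirected.*

Let $b(k,\epsilon)$ denote the applicable bound with $\epsilon$ replaced by $\epsilon/(2k)$. It is $2^{\mathrm{poly}(k/\epsilon)}$ in case (a) and $O(k^9\epsilon^{-3}\ln^6(8k/\epsilon))$ in case (b).

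**Proposition 2 (Bounded Bottlenecks)** *Suppose that $\sum_ix_i\le k$ and $\kappa(x)\ge1$. Then some set $F$ of at most $b(k,\epsilon)$ links satisfies*

$$\kappa_F(x)\ge\kappa(x)/(1+\epsilon).$$

*Proof:* Scale $x$ down so that $\kappa(x)=1$. By complementary slackness, an optimal $p$ in (2) for $F=L$ is an equilibrium of volume $k$. Apply Proposition 1 with accuracy $\epsilon/(2k)$, and let $F$ be the support of $q$. By (2), $\kappa_F(x)\ge1-\epsilon/2\ge1/(1+\epsilon)$. *Q.E.D.*

### 2.3 The Overall Methodology

Both parts of Proposition 1 begin with the following observation.

**Lemma 3 (Covering)** *For $0<\zeta<1$, there are $N=\lceil k\ln(1/\zeta)\rceil$ simple cheapest paths such that the links on none of them have total price at most $\zeta$.*

*Proof:* Decompose the equilibrium flow into paths, and draw $N$ of them independently with probabilities proportional to their rates. A priced link carries rate at least 1, so each draw contains it with probability at least $1/k$. The expected uncovered price is at most $(1-1/k)^N\le\zeta$. *Q.E.D.*

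We call these paths *strands*. We cannot simply concentrate the price of each strand on a few of its links, since a path could then avoid those links by switching between strands. The choices on different strands must be coordinated wherever frequent switching is possible. In Section 3, we show that a typical location needs such coordination at only a bounded number of length scales. In Section 4, a single scale suffices.

## 3 Finding Sparse Prices in Arbitrary Directed Networks

This section proves Proposition 1(a). We describe nodes by their distances from the terminals, as in [14, 15], and we use a randomly shifted dyadic grid, as in [18]. The bound on the number of scales is a packing estimate of the kind used in quantitative rectifiability [16, 17]. We prove the estimate that we need directly.

### 3.1 A Geometric Model of Prices

Let $\pi_i(v)=\min\{\rho_p(s_i,v),\rho_i(p)\}$, so that $\pi(v)\in[0,1]^K$. Write $\mathbf 1$ for the all-ones vector. Each link $l=(u,v)$ satisfies $\pi(v)\le\pi(u)+p^l\mathbf 1$.

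A *site* is a pair $\omega=(l,\theta)$ with $l=(u,v)$ and $0<\theta<p^l$. Its *position* is

$$z(\omega)=\pi(u)+\theta\mathbf 1\in[0,2]^K .$$

Sites carry Lebesgue measure in $\theta$, which we call *mass*. The total mass is at most 1. We use the $\ell_\infty$ norm in $\mathbb R^K$, and we say that a site lies in a set if its position does. Along any path, all coordinates rise at unit speed through the sites of a link, and then drop (possibly by zero) to the position of the next node.

The *level* $(i,a)$ is the finite set of sites with $z_i=a$. For fixed $i$, the mass of a set of sites is the integral over $a$ of the number of its sites on level $(i,a)$. The finitely many values of the form $\pi_i(u)$, or $\pi_i(u)+p^{(u,v)}$, are called *exceptional*.

Take a simple path from $s_i$ to $d_i$. For each non-exceptional $a\in(0,\rho_i(p))$, the $i$-th coordinate first reaches $a$ at some site $\sigma(a)$ of the path. We call $\sigma$ an *$i$-selector*. The sites $\sigma(a)$ are distinct, and they occur along the path in increasing order of $a$. Our goal is to put weights on a few sites so that every $i$-selector collects almost $\rho_i(p)$.

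Set $\zeta=\epsilon/(8K)$ and take the $N$ strands of Lemma 3. Along a strand, each coordinate rises by at most 1 in total, and hence drops by at most 2 in total. Fill in the drops by straight segments, and join the strands cyclically by straight segments. We obtain a closed polygonal curve $\gamma$ of length at most $N(2K+2)$ that passes through the positions of all sites on the strands. We parametrize $\gamma$ by arc length. Let

$$W=\frac{3(1+N(2K+2))}{\zeta},\qquad\delta=\frac{\zeta}{KW^2}.$$

For $A\subseteq\mathbb R$, let $\nu_i(A)$ be the mass of the sites with $z_i\in A$ plus the time that $\gamma_i$ spends in $A$. The level $(i,a)$ is *light* if $a$ is not exceptional and

$$\nu_i([a-h,a+h])\le2hW\quad\text{for all }h>0. \tag{3}$$

Letting $h\to0$ shows that a light level has at most $W$ sites.

Finally, choose $\xi$ uniformly from $[0,2)^K$. The *root* is $\prod_j[-\xi_j,4-\xi_j)$. A *cube* is a cell of the repeated dyadic subdivision of the root, so each cube has $2^K$ children.

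### 3.2 Selecting the Good Levels

The following procedure uses an integer $D$ that is fixed in Lemma 4. It starts with all levels $(i,a)$ such that $0<a<\rho_i(p)$.

§ **Discard Levels**

1. Discard the levels that are not light.
2. Discard the levels that have a site outside the strands.
3. Discard a level if two of its sites are at a positive distance less than $\delta r$, where $r$ is the side of the smallest cube containing both.
4. Call a cube *active* if some level surviving Lines 1–3 has sites in two different children of the cube. Discard the levels that have a site lying in more than $D$ active cubes.

The remaining levels and their sites are *good*. Let $G_i$ be the set of $a$ such that $(i,a)$ is good, and write $|\cdot|$ for the measure of such sets. The distance between two sites on a level $(i,a)$ depends only on $i$ and their links. Hence there are only finitely many active cubes.

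**Lemma 4** *For some $D=(2k/\epsilon)^{O(1)}$ and some shift $\xi$, we have $|G_i|\ge\rho_i(p)-\epsilon/2$ for all $i$.*

*Proof:* We show that, for each $i$, each line discards an expected measure of at most $\zeta$. The lemma then follows from $4K\zeta=\epsilon/2$.

The Hardy–Littlewood maximal inequality [19, Theorem 7.4] states that (3) fails on a set of measure at most $3\nu_i(\mathbb R)/W$, which is at most $\zeta$. This handles Line 1. Lemma 3 handles Line 2.

For Line 3, consider two sites at distance $\Delta>0$. If they cause a level to be discarded, then they are separated by the finest dyadic grid whose side exceeds $\Delta/(2\delta)$. This has probability at most $2K\delta$. A light level has at most $W^2/2$ pairs of sites, so it is discarded with probability at most $K\delta W^2=\zeta$.

For Line 4, we first prove the packing estimate

$$\mathbf E\sum_{Q\text{ active}}\mathrm{side}(Q)\le A,\qquad A=O\big(KW^3\delta^{-1}\log(W/\delta)\big). \tag{4}$$

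Let $Q$ be active with side $r$. By Lines 1–3, it contains two points $y,y'$ of $\gamma$ that are at distance at least $\delta r$ and have the same light value $a$ in some coordinate $i$. In particular, $\gamma$ has length at least $2\delta r$.

Put $h=\delta r/(8W)$. By (3), $\gamma_i$ spends time at most $\delta r/4$ in $[a-h,a+h]$. Follow $\gamma$ forward from $y$, backward from $y$, and forward from $y'$. On each of these three arcs, $\gamma_i$ reaches $a+h$ or $a-h$ within time $\delta r/4$. Two of the arcs reach the same value, say $a+h$.

For every $a'\in[a+h/2,a+h]$, these two arcs give times $t,t'$ with $\gamma_i(t)=\gamma_i(t')=a'$. The point $\gamma(t)$ is within $\delta r/4$ of $Q$. There are two cases.

*Case 1:* Both arcs start at $y$. The distance between $t$ and $t'$ along the closed curve then lies in $[h,2r]$.

*Case 2:* The arcs start at $y$ and $y'$. Then $\|\gamma(t)-\gamma(t')\|$ lies in $[\delta r/2,2r]\subseteq[h,2r]$.

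The number of solutions of $\gamma_i(t)=a'$, integrated over $a'\in[a-h,a+h]$, is at most $2hW$. Hence the values $a'\in[a+h/2,a+h]$ with at most $8W$ solutions have measure at least $h/4=\delta r/(32W)$. For each such $a'$, let $Q$ charge the tuple $(i,a',t,t')$.

Now fix a tuple, noting that $\gamma$ does not depend on $\xi$. The two cases leave $O(\log(W/\delta))$ possible dyadic values for the side $r$ of a cube that charges it. For each $r$, the expected number of cubes within $\delta r/4$ of $\gamma(t)$ is at most $(1+\delta/2)^K\le2$. There are $K$ values of $i$, the value $a'$ lies in $[-1,2]$, and each relevant $(i,a')$ has at most $64W^2$ pairs $(t,t')$. Integrating over $a'$ gives (4).

By (3), an active cube of side $r$ contains mass at most $2rW$. The expected mass of the sites lying in more than $D$ active cubes is therefore at most $2WA/D$. For each $i$, this mass bounds the measure discarded in Line 4. We take $D=\lceil2WA/\zeta\rceil$. *Q.E.D.*

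We fix this shift from now on.

### 3.3 Concentrating the Prices

The next lemma limits how often a selector can switch between distant parts of a cube. The limit is the same at every scale.

**Lemma 5** *Let $Q$ be a cube of side $r$, let $S\subseteq G_i$, and let $\sigma$ be an $i$-selector with $\sigma(S)$ in $Q$. Divide $S$ into consecutive parts. Then at most $V_0=56KW/\delta$ parts $T$ have $\operatorname{diam}\sigma(T)>\delta r/4$.*

*Proof:* Take any $a\in S$, so that $S\subseteq(a-r,a+r)$. By (3), the sites with $|z_i-a|\le2r$ have mass at most $4rW$. Hence some non-exceptional $a_0\in(a-2r,a-r)$ has at most $4W$ sites on its level.

Follow the path of $\sigma$ until $z_i$ first reaches $a+r$ or the path ends. Call a maximal stretch with $z_i>a_0$ an *excursion*. Each excursion begins at $s_i$ or at a site of level $(i,a_0)$. Since the path is simple, there are at most $4W+1$ excursions, and their total mass is at most $4rW$. They contain $\sigma(S)$. At most $4W$ parts $T$ have $\sigma(T)$ meeting more than one excursion.

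Consider an excursion of mass $\mu$, and any sequence of its sites that lie in $Q$, taken in path order. Along this sequence, each coordinate rises by at most $\mu$ in total, and so drops by at most $\mu+r$ in total. The consecutive distances therefore sum to at most $K(2\mu+r)$. Over all excursions, this is at most $13KWr$. Each remaining part with diameter greater than $\delta r/4$ contributes a pair of sites at such a distance, so there are at most $52KW/\delta$ of these parts. *Q.E.D.*

A *weighting* $w$ is a nonnegative function on sites with finite support. Its cost is $\sum_{(l,\theta)}R^lw(l,\theta)$. The cost of a set of sites is the integral of $R^l$ over the set, so the root has cost 1.

A *test* is a pair $(i,S)$ with $S\subseteq G_i$ measurable. We say that $w$ *passes the test in $Q$ with factor $\alpha$* if

$$w(\sigma(S))\ge\alpha|S|\quad\text{for every }i\text{-selector }\sigma\text{ with }\sigma(S)\text{ in }Q .$$

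A cube $Q$ has *height at most $t$* if each good site in $Q$ lies in at most $t$ active subcubes of $Q$. Here $Q$ counts as a subcube of itself. Set

$$M=\lceil2DV_0/\epsilon\rceil,\qquad\beta=1-V_0/M,\qquad J=M\lceil4/\delta\rceil^K,$$

$$f_0(m)=(m+1)W,\qquad f_t(m)=(m+1)\,2^Kf_{t-1}(Jm).$$

**Lemma 6** *Let $Q$ have height at most $t$. For any $m$ tests, there is a weighting on at most $f_t(m)$ sites that costs no more than $Q$ and passes all the tests in $Q$ with factor $\beta^t$.*

*Proof:* We use induction on $t$. We may assume that every level in every test has a site in $Q$, because otherwise that test is passed vacuously.

If two sites of a good level lie in $Q$ at different positions, then the smallest cube containing both is active. Consequently, the sites of a good level in $Q$ either all lie in one maximal active subcube of $Q$, or all share one position outside the active subcubes.

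We construct finitely many weightings, called *pieces*. Each piece $w'$ comes with a *guarantee* for each test $(i,S)$. This is a lower bound on $w'(\sigma(S))$ that holds for all $i$-selectors with $\sigma(S)$ in $Q$.

*Pieces outside the active subcubes.* Let $Z$ be the set of positions of good sites in $Q$ that lie in no active subcube. It is contained in finitely many diagonal segments, and we measure it by length, counting each position once. Classify $z\in Z$ according to the set of tests $(i,S)$ with $z_i\in S$ and the set of links that have a site at $z$. There are finitely many classes.

For a class of length $\mu$, choose one position $z$ in it, and put weight $\mu$ on each site at $z$. This piece uses at most $W$ sites, and it costs as much as the sites positioned in its class. If $z_i\in S$ and $\sigma(S)$ is in $Q$, then $\sigma(z_i)$ has position $z$. The piece thus has guarantee $\mu$ when $z_i\in S$, and guarantee 0 otherwise. These guarantees sum to the measure of the levels of $S$ whose sites in $Q$ lie outside the active subcubes.

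*Pieces inside the active subcubes.* Let $Q'$ be a maximal active subcube that contains a good site, and let $r$ be its side. Then $t\ge1$, and the children of $Q'$ have height at most $t-1$.

Cut $Q'$ into $\lceil4/\delta\rceil^K$ equal boxes, and call the closed $\delta r/4$-neighborhood of a box a *window*. Every window has diameter less than $\delta r$. Every subset of $Q'$ with diameter at most $\delta r/4$ lies in some window.

For each test $(i,S)$, let $S'$ consist of the levels of $S$ that have a site in $Q'$. Divide $S'$ into $M$ consecutive parts of equal measure. For each part $T$, window $B$ and child $C$ of $Q'$, let

$$T(B,C)=\{a\in T:\ \text{level }(i,a)\text{ has a site in }B\cap C\}.$$

Apply the induction hypothesis to each child $C$ with the at most $Jm$ tests $(i,T(B,C))$. Let the piece $w'$ be the sum of the resulting weightings. It uses at most $2^Kf_{t-1}(Jm)$ sites and costs no more than $Q'$.

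Suppose that $\sigma(S)$ is in $Q$. Then $\sigma(S')$ is in $Q'$. By Lemma 5, for at least $\beta M$ parts $T$, the set $\sigma(T)$ lies in some window $B$. Fix such $T$ and $B$.

For $a\in T(B,C)$, the site $\sigma(a)$ is at distance less than $\delta r$ from a site of the same level in $C$. By Line 3 of Discard Levels, $\sigma(a)$ also lies in $C$. Hence the sets $T(B,C)$ partition $T$ as $C$ varies, and each $\sigma(T(B,C))$ lies in $C$. The induction hypothesis gives $w'(\sigma(T))\ge\beta^{t-1}|T|$. Summing over these parts shows that $w'$ has guarantee $\beta^t|S'|$.

*Combining the pieces.* The costs of all pieces sum to at most the cost of $Q$. For each test $(i,S)$, their guarantees sum to at least $\beta^t|S|$. Associate with each piece the vector in $\mathbb R^{m+1}$ formed by its cost and its $m$ guarantees. By Carathéodory's theorem for cones, the sum of these vectors equals a nonnegative combination of at most $m+1$ of them. The same combination of pieces is the required weighting. *Q.E.D.*

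*Proof of Proposition 1(a):* The root has height at most $D$. Apply Lemma 6 to the root with the $K$ tests $(i,G_i)$, and let $q^l$ be the total weight on the sites of link $l$. Then $q$ has cost at most 1. Every simple path from $s_i$ to $d_i$ has $q$-price at least

$$\beta^D|G_i|\ge|G_i|-\epsilon/2\ge\rho_i(p)-\epsilon .$$

The support of $q$ has size at most $f_D(K)\le W(2^{K+1}KJ^D)^{D+1}$. Each of $K$, $W$, $D$ and $\log J$ is $(2k/\epsilon)^{O(1)}$. *Q.E.D.*

## 4 Finding Sparse Prices in Acyclic and Undirected Networks

This section proves Proposition 1(b). In these networks, two cheapest paths that come close twice must travel almost the same distance in between. One distance function can therefore serve all strands in a neighborhood. The random radii and thresholds below are standard rounding devices (see, e.g., [20]).

Take the $N=\lceil k\ln(4/\epsilon)\rceil$ strands of Lemma 3, and set

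$$\eta=\frac{\epsilon}{64N^2},\qquad B_0=\frac{25N}{\eta^2},\qquad\lambda=\frac{\epsilon}{4B_0N}.$$

Subdivide the links, keeping their capacities, until each has price at most $\epsilon/(4B_0)$. At the end we add up the new prices along each original link. This preserves the cost and the distances between original nodes, and it does not enlarge the support.

Write $\rho=\rho_p$. For a strand $X$, let $\phi_X(v)$ be the distance from the first node of $X$ to $v$.

§ **Round Prices**

1. On each strand, choose at most $4/\eta$ nodes as *markers*, including both ends, so that consecutive markers are at distance at most $\eta$.
2. Choose a radius $h\in[\eta,2\eta]$. For each marker $m$, form the out-ball $\{v:\rho(m,v)\le h\}$ and the in-ball $\{v:\rho(v,m)\le h\}$. A *cell* is a maximal set of nodes that belong to the same balls.
3. For each cell that meets a strand, choose one such strand as its *leader*.
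4. Choose $\theta\in[0,\lambda)$. For a link $l=(u,v)$ inside a cell with leader $X$, let $q^l$ be $\lambda$ times the number of points of $\theta+\lambda\mathbb Z$ in $(\phi_X(u),\phi_X(v)]$. An undirected link is first oriented so that $\phi_X(u)\le\phi_X(v)$. All other links get $q^l=0$.

For a uniform $h$, link $l$ leaves a given out-ball with probability at most $p^l/\eta$. The same holds for entering a given in-ball. There are at most $8N/\eta$ balls, so we can fix $h$ with at most $8N/\eta^2$ such crossings in total. A simple path then changes cells at most $16N/\eta^2+8N/\eta$ times. It therefore makes at most $B_0$ *visits* to cells.

For a uniform $\theta$, we have $\mathbf E[q^l]\le p^l$. We can thus fix $\theta$ so that $q$ has cost at most 1. Its support has size at most $1/\lambda=O(N^6/\epsilon^3)$, as required. It remains to bound the loss in distance.

**Lemma 7** *Let $X,Y$ be strands that meet a common cell. Let $v$ and $v'$ be the first and last nodes of $Y$ that share a cell with a node of $X$. There is a sign $\tau$, equal to $+1$ in the acyclic case, such that*

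$$\rho(v,v')\le\tau\big(\phi_X(v')-\phi_X(v)\big)+8\eta. \tag{5}$$

*Proof:* If a node lies between consecutive markers $m,m'$ of a strand, then every node $y$ of its cell satisfies

$$\rho(m,y)\le2\eta,\qquad\rho(y,m')\le2\eta. \tag{6}$$

Let $u,u'\in X$ share cells with $v,v'$, respectively. Applying (6) on $X$ gives $|\phi_X(u)-\phi_X(v)|\le2\eta$, and likewise for $u',v'$. On $Y$, let $v$ lie between consecutive markers $m_1,m_2$, and let $v'$ lie between consecutive markers $m_3,m_4$. Then

$$\rho(v,v')\le\rho(m_1,m_4)\le\rho(u,u')+4\eta .$$

If $u$ is not after $u'$ on $X$, or if $G$ is undirected, then $\rho(u,u')=\tau(\phi_X(u')-\phi_X(u))$ for a permitted sign $\tau$, and (5) follows.

Otherwise, $G$ is acyclic and $u'$ precedes $u$. By (6), there is a walk through $m_3,u',u,m_2$ in this order. Hence $m_3$ is not after $m_2$ on $Y$, and $\rho(v,v')\le2\eta$. Exchanging the roles of $X$ and $Y$ gives $\rho(u',u)\le2\eta$. Thus $\phi_X(v')-\phi_X(v)\ge-6\eta$, and (5) holds with $\tau=+1$. *Q.E.D.*

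For each link $l=(y,y')$ of $Y$ between $v$ and $v'$, define its *defect* with respect to $X$ as $p^l-\tau(\phi_X(y')-\phi_X(y))$. Defects are nonnegative. By (5), they sum to at most $8\eta$ for each pair $(X,Y)$.

*Proof of Proposition 1(b):* Let $P$ be a simple path from $s_i$ to $d_i$. We scan each of its visits as follows. Suppose that the current node $y$ lies on a strand $Y$ that has not yet been used in this visit. Let $y'$ be the last node of the visit on $Y$, replace $P[y,y']$ by the segment $Y[y,y']$, and continue from $y'$. In the acyclic case $y'$ cannot precede $y$ on $Y$, so this is possible. If there is no such strand, keep the next link of the visit. This link lies on no strand, because no later node of the visit lies on a used strand.

This produces at most $B_0N$ segments. Both ends of a segment $Y[y,y']$ lie in one cell, with leader $X$ say. By Line 4, the $q$-price of $P[y,y']$ is at least $\phi_X(y')-\phi_X(y)-\lambda$. In the undirected case it is at least $|\phi_X(y')-\phi_X(y)|-\lambda$. Hence

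$$p(Y[y,y'])\le q(P[y,y'])+\lambda+\big(\text{defect of }Y[y,y']\text{ with respect to }X\big).$$

The segments, the kept links and the links between visits together contain a path from $s_i$ to $d_i$. On each strand, retain a minimal family of segments with the same union of links. Each link of the strand lies in at most two retained segments, so their defects sum to at most $16N^2\eta$ over all strands. The kept links have total price at most $\epsilon/4$, and so do the links between visits. Therefore

$$\rho_i(p)\le q(P)+B_0N\lambda+16N^2\eta+\epsilon/2=q(P)+\epsilon .$$

*Q.E.D.*

## 5 Combining Sparse Prices with Resource Allocation

In this section, $k$ is an upper bound on the sum of the min-cut values of the sessions under the full capacities. Let $F_0$ be the union of one such min-cut for each session. Then $K\le k$ and $|F_0|\le k$, and every $x\in\Lambda_{F_0}$ has total rate at most $k$. We write $b=b(k,\epsilon)$.

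We first answer the question raised in Section 1 about the cuts that govern Problem (1).

**Proposition 8 (Few Cuts Determine the Optimal Utility)** *Let each $U_i$ be concave, non-decreasing and differentiable on $[0,\infty)$, with $U_i(0)=0$. Let $U^*$ be the optimal value of (1). One can choose at most $b+1$ cuts for each session, using at most $b+k$ links in total, with the following property. If each $\mathbf{MCMF}_i$ in (1) is replaced by the minimum over the chosen cuts of session $i$, then the optimal value is at most $(1+\epsilon)U^*$.*

*Proof:* Let $x^*$ be an optimal rate vector, and let $g_i=U_i'(x_i^*)$. Then $x^*$ maximizes $g\cdot x$ over $\Lambda$. If $g=0$, then no rate vector has utility above $U^*$, and the cuts of $F_0$ suffice. Otherwise, let $g^*=g\cdot x^*$. It is positive because $\Lambda$ contains the unit vectors, and it is at most $U^*$ by concavity.

Duality for this linear program gives an equilibrium $p$ of volume $k$ with $\rho_i(p)\ge g_i/g^*$. Take $q$ from Proposition 1 with accuracy $\epsilon/(2k)$. For session $i$, choose its cut in $F_0$, and the cuts leaving the sets $\{v:\rho_q(s_i,v)\le a\}$ for $0\le a<\rho_i(q)$. The latter cuts lie in the support of $q$. There are at most $b$ of them, because every positive finite distance from $s_i$ is attained at the far end of a priced link.

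Suppose that a feasible allocation gives each session $i$ at least $x_i$ on all its chosen cuts. Then $\sum_ix_i\le k$. Integrating over $a$ gives $x_i\rho_i(q)\le\sum_lq^lr_i^l$, and hence $\sum_ix_i\rho_i(q)\le1$. It follows that $g\cdot x\le(1+\epsilon/2)g^*$. By concavity,

$$\sum_iU_i(x_i)\le U^*+g\cdot(x-x^*)\le(1+\epsilon)U^* .$$

*Q.E.D.*

A larger set of links works for all rate vectors at once.

**Proposition 9 (The Whole Capacity Region)** *There is a set $F$ of at most $k+(1+kK/\epsilon)^K\,b$ links such that*

$$\Lambda\subseteq\Lambda_F\subseteq(1+2\epsilon)\Lambda .$$

*Proof:* Consider the vectors $y\ge0$ whose entries are multiples of $\epsilon/K$ and sum to at most $k$. For each of them with $\kappa(y)\ge1$, take the set given by Proposition 2. Let $F$ be the union of these sets and $F_0$.

Given $x\in\Lambda_F$, round it down to such a vector $y$. Since $\kappa_F(y)\le1$, we have $\kappa(y)\le1+\epsilon$. The vector $x-y$ has total rate at most $\epsilon$, so $\kappa(x-y)\le\epsilon$. Adding the two routings gives $\kappa(x)\le1+2\epsilon$. *Q.E.D.*

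A *flow sparsifier of quality $1+\epsilon$* for a terminal set $\mathcal T$ is a network containing $\mathcal T$ whose region of routable demands between terminals contains that of $G$, and is contained in $1+\epsilon$ times that of $G$.

**Corollary 10 (Flow Sparsifiers)** *Suppose that all capacities are at least 1, no terminal is isolated, and the links at the terminals have total capacity $C$. Every directed network has a flow sparsifier of quality $1+\epsilon$ and size $2^{\mathrm{poly}(C/\epsilon)}$. For acyclic or undirected networks, the size is $(2C/\epsilon)^{O(|\mathcal T|^2)}$. In the undirected case, the sparsifier is obtained by contracting links.*

*Proof:* Create a session for each ordered pair of terminals that is joined by a path. Then $|\mathcal T|\le2C$ and $K\le|\mathcal T|^2$, and we may take $k=|\mathcal T|^2C$. Apply Proposition 9 with $\epsilon/2$.

In the undirected case, contract all links outside $F$ and drop isolated non-terminals. In the directed case, keep the terminals, the links of $F$ and their ends. Add a link of capacity $k$ from one kept node to another whenever there is such a path outside $F$. These links never restrict the flow, since $F_0\subseteq F$. In both cases the new capacity region is $\Lambda_F$. *Q.E.D.*

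*Remark:* By [15], contraction-based sparsifiers cannot avoid a dependence on $C$ in general.

## 6 Discussions

In this section, we give two examples that mark the limits of the results.

### 6.1 The Dependence on $k$ and $\epsilon$

**Proposition 11** *For even $k$, the set $F$ in Proposition 2 may need $\Omega(k/\epsilon)$ links, even for two sessions in an acyclic network with unit capacities. In particular, no bound in terms of $k$ alone holds for $\epsilon=0$.*

*Proof:* Let $c=k/2$, and let a *bundle* be $c$ parallel unit links. Take two rails $u_1,\dots,u_{2n}$ and $v_1,\dots,v_{2n}$, with a bundle from each node to the next one on its rail. Add a bundle from $u_t$ to $v_t$ for odd $t$, and from $v_t$ to $u_t$ for even $t$. The sessions are $(u_1,v_{2n})$ and $(v_1,u_{2n})$, with rates $x=(c,c)$.

*Slot $t$* consists of the two rail bundles from index $t$ to $t+1$. Its *heavy* bundle is on the $v$-rail for odd $t$ and on the $u$-rail for even $t$. A path that avoids the heavy bundle in one slot must use it in the next. Session 1 must use the last heavy bundle, and session 2 must use the first. Every path of either session thus uses at least $n$ of the $2n-1$ heavy bundles, and $\kappa(x)\ge2n/(2n-1)$.

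If $F$ misses a link of some heavy bundle, then the sessions can exchange rails through that bundle and share no other. This gives $\kappa_F(x)\le1$. Hence, whenever $2n-1<1/\epsilon$, the set $F$ must contain all $(2n-1)c$ heavy links. *Q.E.D.*

### 6.2 Session-Specific Subgraphs

Our proofs use the fact that each session may travel along the paths of the others. This is what makes the curve $\gamma$ short. The assumption cannot be dropped.

**Proposition 12** *Suppose that each session is confined to its own acyclic subgraph. For every $g$, there is a two-session instance in which $x=(2,2)$ has $\kappa(x)\ge4/3$, while $\kappa_F(x)\le1$ for all $F$ with $|F|<g$.*

*Proof:* Take a 3-regular bipartite graph $H$ of girth at least $g$, for example the bipartite double cover of a graph from [21]. Create one unit link for each edge of $H$. Session 1 passes through one stage for each left vertex, and at that stage it must use one of the three links of that vertex. Session 2 does the same with the right vertices. The stages are wired with private links of capacity 3. Summing over all stages shows that feasible rates satisfy $x_1+x_2\le3$.

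If $|F|<g$, then the unit links in $F$ form a forest in $H$. Root each tree, and give each of its links to the session of its parent end. Every stage loses at most one of its three links, so both sessions can send at rate 2. *Q.E.D.*

## 7 Conclusion

We have shown that, for a bounded number of unicast sessions with bounded total rate and access to all links, a bounded number of links determines the capacity to any fixed accuracy. This holds in every directed network, and the bound is polynomial in acyclic and undirected networks. When the min-cut values are bounded, the optimum sought by cut-based primal algorithms is likewise approximately determined by a bounded number of cuts.

Our results do not bound the number of iterations that the algorithms of [1, 2] need to find these cuts. We also do not know whether a polynomial bound holds for all directed networks, or whether a similar theorem holds for coded multicast sessions.
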